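# Nonlinear Discrete-time System Identification with a Fixed Memory Stack: Finite-time Concurrent Learning with Near-minimax Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite-time concurrent learning of a discrete-time nonlinear system, using a linearly parameterized approximator with $N$ basis functions and a bounded approximation error. The error bound is unknown, persistence of excitation is not assumed, and arithmetic is exact. For any $\delta\in(0,1]$, a data recording rule is given whose stack reproduces the largest error over all past data within a factor $1+\delta$, at every time and for every parameter value. The stack size depends neither on time nor on the conditioning of the data. It is finite for every basis. For fixed state and input dimensions, it is polynomial in $N$ and $1/\delta$ for standard grid-type bases, including polynomials and equal-width Gaussians on a uniform grid. If the approximation error is zero, the resulting estimate is exact as soon as the data have full rank. Otherwise, after a delay of $O((N/\delta)\ln(4N/\delta))$ steps, its error is at most $2+3\delta$ times the worst-case error of the best estimator that stores all data.

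## I. Introduction

An online identifier has to work with the data that the plant happens to produce, and these data are seldom persistently exciting (PE). Concurrent learning [2], [3] records selected samples in a memory stack and reuses them, so that a rank condition on the stack takes the place of PE. When the model is used for monitoring or control, one also needs to know how soon the estimate settles and how accurate it is afterwards.

Tatari, Panayiotou and Polycarpou [1] proposed two finite-time concurrent learning (FTCL) laws for discrete-time systems that avoid matrix inversion. Their theorems state that the parameter error vanishes in finite time if the minimum functional approximation error (MFAE) is zero, and enters a ball in finite time otherwise. Their settling-time bounds depend on the initial error, and their learning rates depend on the eigenvalues of the stack. The radius in their Theorem 1 does not tend to zero with the MFAE. The stack is selected by an eigenvalue ratio, with no guarantee about the discarded samples. Their finite-time claims also fail as stated (Example 1), so no result of [1] is used here.

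For zero MFAE, exact finite-time identification is available from orthogonalized projection [4] and from variants of recursive least squares [5], [6]. Non-zero MFAE is harder, because least squares can then be arbitrarily far from optimal (Example 2). The fit that minimizes the largest error is within a factor two of optimal [7], but it is defined by the entire record. The selection method of [8] has convergence guarantees under PE and random disturbances with a known bound.

The closest results on compressing a record under the largest-error criterion come from computational geometry. Streaming kernels [9]–[11] achieve the factor $1+\delta$ with memory independent of time, but exponential in $N$. The methods of [12], [13] use polynomial memory and lose a factor of order $\sqrt N$ times a logarithmic term in a condition number. For unstructured data, a loss of nearly $\sqrt N$ is unavoidable with small memory [12]. For polynomial models, small subsets that preserve the largest error can be found offline [14], [16]. They can be maintained online by merge-and-reduce [9], with a smaller power of $N$ than is obtained below, but the size bound then grows with time. Thus none of these results gives the factor $1+\delta$ with a stack of fixed polynomial size.

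The contributions of this paper are the following.

1. For any stack that satisfies the rank condition of [1], an inversion-free law is given whose settling time is independent of the initial error and of the eigenvalues of the stack. Its error bound is within a factor $2+\delta$ of the best possible for that stack.
2. A recording rule is given under which a stack of fixed size represents all past data within a factor $1+\delta$ forever. Its size is polynomial in $N$ and $1/\delta$ for standard grid-type bases in fixed dimensions. To the best of my knowledge, it is the first rule with these properties, and it is the main new ingredient.
3. Together these yield an online method that is exact at the earliest possible time for zero MFAE. For non-zero MFAE it is, after a fixed delay, within a factor $2+3\delta$ of the best estimator with unlimited memory.

*Notation.* $\|\cdot\|$ is the Euclidean norm or the induced 2-norm, and $\|\cdot\|_1$ is the 1-norm. $R^\dagger$ is the pseudoinverse of $R$, and $\preceq$ is the semidefinite order. A maximum over the empty set is zero. $\tilde O$ hides logarithmic factors.

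## II. Problem Formulation and Preliminaries

### A. Preliminaries

**Definition 1.** For a nonempty set $\mathcal A\subset\mathbb R^d$, $D(\nu)$ is the dimension of the space of polynomials of degree at most $\nu$ restricted to $\mathcal A$. One always has $1\le D(\nu)\le(\nu+1)^d$.

**Fact 1.** If $R\succeq0$ and $w\in\operatorname{range}R$, then $w^TR^\dagger w=\max_\omega(2\omega^Tw-\omega^TR\omega)$. Hence $(\omega^Tw)^2\le(\omega^TR\omega)(w^TR^\dagger w)$. Also, $R\preceq\Lambda R'$ with $\Lambda>0$ implies $w^TR'^\dagger w\le\Lambda\, w^TR^\dagger w$.

**Fact 2.** If $0\prec G'\preceq G$, then $G\preceq(\det G/\det G')\,G'$, because all eigenvalues of $G'^{-1}G$ are at least one.

**Fact 3.** The Chebyshev polynomial $T_\nu$ satisfies $|T_\nu(t)|\le1$ for $|t|\le1$, and $|T_\nu(t)|\le(2|t|)^\nu$ for $|t|\ge1$. For $0<\eta\le1/12$,
$$T_\nu(1+\eta)\ge\tfrac12(1+\sqrt{2\eta})^\nu\ge\tfrac12e^{\nu\sqrt\eta}.$$

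The next lemma combines polynomial lifting [14]–[16] with the determinant argument of [12], [17]. The use of Chebyshev polynomials follows Barvinok [15]. The proof is in the Appendix.

**Lemma 1.** Let $0<\eta\le1/12$ and $B\ge1$. Let $v_1,\dots,v_\mu\in\mathcal A$ and $\omega_1,\dots,\omega_\mu\in\mathbb R^d$ satisfy
$$\omega_i^Tv_i=1,\qquad|\omega_i^Tv_j|\le\frac1{1+\eta}\ \ (j<i),\qquad|\omega_i^Tv_j|\le B\ \ (\text{all }i,j).$$
Then $\mu\le4\eta^{-1/2}D(\nu)\ln(6B)$ for every integer $\nu\ge\eta^{-1/2}\ln(4\mu)$.

### B. Problem Formulation

As in [1], the plant is
$$x(k+1)=f(x(k))+g(x(k))u(k),\tag{1}$$
where the measured state and the input lie in compact sets $\mathcal D_x\subset\mathbb R^n$ and $\mathcal D_u\subset\mathbb R^m$. The unknown $f$ and $g$ are approximated with bases $\varphi(x)\in\mathbb R^p$ and $\chi(x)\in\mathbb R^{q\times m}$. Put $N=p+q$ and $z(x,u)=[\varphi^T(x),u^T\chi^T(x)]^T$. With $z(k)=z(x(k-1),u(k-1))$ and $y(k)=x(k)$, one obtains
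$$y(k)=\Theta^{*T}z(k)+\varepsilon(k),\qquad k\ge1,\tag{2}$$
where $\Theta^*\in\mathbb R^{N\times n}$ is the optimal parameter matrix. The error of an estimate $\hat\Theta$ is $\tilde\Theta=\hat\Theta-\Theta^*$.

**Assumption 1.** The basis functions are bounded, and $\|\varepsilon(k)\|\le b$ for all $k$. The constant $b$ need not be known. Zero MFAE corresponds to $b=0$.

Let $d=N+n$. The samples $a(k)=(z(k),y(k))$ lie in
$$\mathcal A=\{(z(x,u),y):x\in\mathcal D_x,\ u\in\mathcal D_u,\ y\in\mathbb R^n\}\subset\mathbb R^d.$$
For a set $X$ of samples, define
$$E_X(\Theta)=\max_{(z,y)\in X}\|\Theta^Tz-y\|,\qquad\rho(X)=\sup\{\|\Delta\|:\|\Delta^Tz\|\le1\ \text{for all }(z,y)\in X\}.$$
The number $\rho(X)$ is finite exactly when the regressors in $X$ span $\mathbb R^N$, which is the *rank condition*. In that case, with $S=\sum_Xzz^T$,
$$\|\Theta-\Theta^*\|\le\rho(X)\,(E_X(\Theta)+b),\qquad\rho(X)\le\sqrt{|X|/\lambda_{\min}(S)}.\tag{3}$$
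The first bound is the triangle inequality. The second follows from $\lambda_{\min}(S)\|\Delta\|^2\le\sum_X\|\Delta^Tz\|^2$.

Write $E_k$ and $\rho_k$ when $X$ consists of the first $k$ samples. Let $k^*$ be the first time at which $\rho_k<\infty$.

**Remark 1.** The quantity $b\rho(X)$ is a classical lower bound [7]. If $\|\Delta^Tz\|\le1$ on $X$, then zero outputs are consistent with both $\Theta^*=b\Delta$ and $\Theta^*=-b\Delta$. So, for the given regressors and $b>0$, every estimator for (2) has worst-case error at least $b\rho(X)$, even if it knows $b$. Likewise, no estimator is exact for all $\Theta^*$ before time $k^*$.

**Definition 2.** The basis is of *grid type with index* $A=c_0r_1\cdots r_n$ if $\mathcal D_x$ is a union of $c_0$ pieces with the following property. On each piece there are real or complex functions $t_0,t_1,\dots,t_n$ of $x$ such that every entry of $\varphi$ and $\chi$ is a linear combination of the products $t_0t_1^{\alpha_1}\cdots t_n^{\alpha_n}$, with integers $0\le\alpha_i<r_i$.

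For fixed $n$, the following standard bases are of grid type with $A=O(N)$:

- all algebraic or trigonometric polynomials up to a given degree;
- tensor-product splines of fixed degree;
- Gaussians of equal width centered at the nodes of a uniform rectangular grid (see Example 3).

The objective is a method with a stack of fixed size that meets two criteria, without PE:

1. For zero MFAE, $\tilde\Theta(k)=0$ from time $k^*$ on.
2. For non-zero MFAE and every $k_0\ge k^*$, the error enters a ball of radius close to $2b\rho_{k_0}$ a fixed number of steps after $k_0$, and stays there.

## III. Finite-time Concurrent Learning with a Fixed Memory Stack

Fix $\delta\in(0,1]$ and let
$$K=\lceil(4N/\delta)\ln(4N/\delta)\rceil.\tag{4}$$

*FTCL Method 1 (given stack).* Let $\mathcal M=\{(z_h,y_h)\}$ be a finite stack. Start from $W=\hat\Theta(0)$ and the $N\times N$ matrices $\Pi=I$ and $\Gamma=0$. At each step, compute $e_h=W^Tz_h-y_h$ and choose an index $h$ and a gain $\kappa$ as follows.

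- If some $\Pi z_h\ne0$, choose $h$ to maximize $\|\Pi z_h\|$ and set $\kappa=\Pi z_h/\|\Pi z_h\|^2$.
- Otherwise, choose $h$ to maximize $\|e_h\|$ and set $\kappa=\Gamma z_h/(1+z_h^T\Gamma z_h)$.

With $J=I-\kappa z_h^T$, update
$$W^+=W-\kappa e_h^T,\qquad\Pi^+=J\Pi,\qquad\Gamma^+=J\Gamma J^T+\kappa\kappa^T.\tag{5}$$
The estimate $\hat\Theta(k)$ is the iterate among $W(0),\dots,W(k)$ with the smallest $E_{\mathcal M}$.

*Recording rule.* For a stack size $P$, define
$$\eta=\frac{\delta}{8d+4},\qquad\Lambda=4(P+1),\qquad B=\frac{6\Lambda^{d+1}}{\eta^2},\qquad\nu=\lceil\eta^{-1/2}\ln\Lambda\rceil.\tag{6}$$
Choose $P$ so that
$$P\ge4(d+7)\,\nu\,D(\nu).\tag{7}$$
This is always possible, since the right side grows at most polylogarithmically in $P$.

The stack is a list in order of arrival and is initially empty. Each entry $v$ carries an integer label $\ell(v)$. At time $k$, perform two operations.

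**R1.** Append $a(k)$ with label $2d+1$. Let $R_k=\sum vv^T$, summed over the enlarged list. This matrix stays fixed during R2.

**R2.** Visit the entries from the oldest to the newest. When visiting $v$, let the columns of $V$ be the older entries that have not been deleted. Put $L=[V,v]$ and compute the *level*
$$\operatorname{lev}(v)=\big\lfloor\log_B\det(I+B^2L^TR_k^\dagger L)\big\rfloor.\tag{8}$$
If $\operatorname{lev}(v)\ge\ell(v)$, leave $v$ unchanged. Otherwise, *test* whether
$$\min_{\|c\|_1\le1+\eta}(v-Vc)^TR_k^\dagger(v-Vc)\le\eta^2/\Lambda,\tag{9}$$
where $Vc=0$ if $V$ has no columns. If (9) holds, delete $v$. If it does not, keep $v$ and set $\ell(v)=\operatorname{lev}(v)$.

The resulting stack is denoted by $\mathcal M_k$.

**Remark 2.** Condition (9) says that older entries almost make $v$ redundant. Those entries may be deleted later, so the losses can accumulate. The labels limit every such chain to $2d+1$ deletions. The level (8) ensures that an entry is tested again before it becomes fully redundant, which keeps the stack small.

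*FTCL Method 2 (online).* Three operations run concurrently.

1. The recording rule maintains $\mathcal M_k$.
2. At each time $jK$, $j\ge1$, the stack is copied and Method 1 is run on the copy for $K$ steps. The result is reported as $\hat\Theta(k)$ for $(j+1)K\le k<(j+2)K$. Before time $2K$, or if the copy is empty, the initial estimate is reported.
3. A pair $(W^\circ,\Pi^\circ)$ starts at $(\hat\Theta(0),I)$. Whenever $\Pi^\circ z(k)\ne0$, it is updated by (5), using the current sample and the first gain. The matrix $W^\circ$ is reported in place of the estimate in item 2 until a sample arrives with $\Pi^\circ z(k)=0$ and $W^{\circ T}z(k)\ne y(k)$. From then on it is not used.

**Remark 3.** Law (5) needs no matrix inversion, learning rate, eigenvalue or value of $b$. If the norms $\|\Pi z_h\|$ are updated recursively, a step costs $O(nN|\mathcal M|+N^2)$ operations. The recording rule costs more: it uses a pseudoinverse and determinants at each time, and at most $2d+1$ convex quadratic programs over the lifetime of each sample.

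**Remark 4.** The two gains are those of orthogonalized projection and recursive least squares [4], [5], and item 3 is the orthogonalized projection algorithm itself. The analysis of Method 1 uses a determinant estimate from online regression [18]. Offline minimax fitting with iteration counts independent of conditioning is also known [19].

## IV. Finite-time Convergence Analysis

The first theorem uses the rank condition of [1] and needs no learning-rate condition.

**Theorem 1.** Let Assumption 1 hold, and apply Method 1 to a nonempty stack $\mathcal M$. For every initial estimate,
$$E_{\mathcal M}(\hat\Theta(k))\le(1+\delta)\min_\Theta E_{\mathcal M}(\Theta),\qquad k\ge K.\tag{10}$$
If $\mathcal M$ satisfies the rank condition, then:

1. for zero MFAE, $\|\tilde\Theta(k)\|\le\|\tilde\Theta(0)\|$ for all $k$, and $\tilde\Theta(k)=0$ for $k\ge N$;
2. for non-zero MFAE, $\|\tilde\Theta(k)\|\le(2+\delta)\,b\,\rho(\mathcal M)$ for $k\ge K$.

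**Theorem 2.** Let $P$ satisfy (7). For every sequence of samples in $\mathcal A$ and every $k$, the recording rule gives $|\mathcal M_k|\le P$ and
$$\max_{j\le k}|\omega^Ta(j)|\le(1+\delta)\max_{v\in\mathcal M_k}|\omega^Tv|\qquad\text{for all }\omega\in\mathbb R^d.\tag{11}$$
In particular,
$$E_{\mathcal M_k}(\Theta)\le E_k(\Theta)\le(1+\delta)E_{\mathcal M_k}(\Theta)\qquad\text{for all }\Theta.\tag{12}$$
If the basis is of grid type with index $A$, then (7) has a solution with
$$P\le C_{n,m}\,A\,d\,\Big(\sqrt{d/\delta}\,\ln(Ad/\delta)\Big)^{2n+m+2},\tag{13}$$
where $C_{n,m}$ depends only on $n$ and $m$.

The main result follows from these two theorems. Let $k^-=\max\{0,K\lfloor k/K\rfloor-K\}$, so that $k-2K<k^-\le k$.

**Theorem 3.** Let Assumption 1 hold, and apply Method 2 with $P$ satisfying (7). The method retains at most $2P$ samples. For every input sequence and every initial estimate:

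1. for zero MFAE, $\|\tilde\Theta(k)\|$ is nonincreasing, and $\tilde\Theta(k)=0$ for all $k\ge k^*$;
2. for non-zero MFAE and all $k$,
$$E_{k^-}(\hat\Theta(k))\le(1+3\delta)\min_\Theta E_{k^-}(\Theta)\le(1+3\delta)\,b,\tag{14}$$
and for every $k_0\ge k^*$,
$$\|\tilde\Theta(k)\|\le(2+3\delta)\,b\,\rho_{k_0},\qquad k\ge k_0+2K.\tag{15}$$

For fixed $n,m$ and a grid-type basis with $A=O(N)$, one may take $P=\tilde O\big(N^2(N/\delta)^{n+1+m/2}\big)$.

The proofs are given in the Appendix.

**Remark 5.** By Remark 1, the time $k^*$ cannot be improved, and no estimator using the first $k_0$ samples improves (15) by more than the factor $2+3\delta$. By (3), the radius in (15) is at most $(2+3\delta)b\sqrt{|X|/\lambda_{\min}(S)}$ for every full-rank subset $X$ of those samples. This includes a stack chosen with hindsight.

**Remark 6.** Bound (14) also controls the quality of the learned model. Suppose $k^*<\infty$, and let $\Omega$ be the compact closure of all samples. The estimates are bounded by (15), and the first $k$ samples converge to $\Omega$ in Hausdorff distance. Hence
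$$\limsup_{k\to\infty}E_\Omega(\hat\Theta(k))\le(1+3\delta)\min_\Theta E_\Omega(\Theta).$$
In the limit, the model is within a factor $1+3\delta$ of the best uniform approximation on the entire visited region, including parts that were visited only once.

**Remark 7.** The filtered and normalized regression of [1] also has the form (2), so the theorems apply to it with $\mathcal A=\mathbb R^d$. The polynomial size bound (13) is proved only for the unfiltered regression used here.

## V. Examples

The examples are analytical. No simulations are reported.

*Example 1: The laws of [1] with zero MFAE.* In the notation of [1], the first law with a fixed stack gives
$$\tilde\Theta^+=\Big[I-\gamma\xi_G\bar d\bar d^T-\gamma\xi_C\Big(1+\frac1{\beta+\|S\tilde\Theta\|}\Big)S\Big]\tilde\Theta,\qquad\|\bar d\|<1.$$
Theorem 1 of [1] allows every sufficiently small $\gamma>0$. If $\gamma(\xi_G+\xi_C(1+1/\beta)\lambda_{\max}(S))<1$, the matrix in brackets is invertible, so a non-zero error never vanishes.

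For $N=n=1$ and given data, the second law is
$$\tilde\theta^+=\tilde\theta-c_k|\tilde\theta|^{\gamma_1}\operatorname{sign}\tilde\theta,\qquad c_k>0.$$
Each such map is at most three-to-one, so only countably many initial errors ever reach zero.

*Example 2: Least squares with non-zero MFAE.* In (2), take $N=n=1$ and $\varepsilon(k)=b$. Let $z(1)=1$, and let the next $T$ regressors equal $T^{-1/2}$. Least squares on all data has error $b(1+\sqrt T)/2$. Here $\rho_1=1$, so Method 2 has error at most $(2+3\delta)b$ from time $2K+1$ on, for every $T$.

*Example 3: Gaussian networks.* The second simulation of [1] has $n=m=1$ and uses the same equally spaced Gaussians for $f$ and $g$. With $r$ centers $\bar x+\alpha\Delta$, $0\le\alpha<r$, and common width $\sigma$,
$$e^{-(x-\bar x-\alpha\Delta)^2/2\sigma^2}=\mathrm{const}_\alpha\cdot e^{-(x-\bar x)^2/2\sigma^2}\big(e^{\Delta x/\sigma^2}\big)^\alpha .$$
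The same factorization holds coordinatewise in higher dimensions.

Here $A=r=N/2$, so Theorem 3 applies with $P=\tilde O(N^{4.5}\delta^{-2.5})$. The streaming kernels of [11] need order $\delta^{-N/2}$ samples, up to a logarithmic factor and constants depending on $N$. The gain is asymptotic: for a network as small as that of [1], the value of $P$ required by (7) is very large.

## VI. Conclusion

This paper showed that, in exact arithmetic, a memory stack of fixed size suffices for finite-time concurrent learning with nearly the accuracy of unlimited memory. For zero MFAE, the estimate is exact at the earliest possible time. For non-zero MFAE, after a fixed delay, the fitting error and the worst-case parameter error are within factors $1+3\delta$ and $2+3\delta$ of optimal. The stack size is polynomial for standard grid-type bases in fixed dimensions. The best exponent in (13), polynomial bounds for scattered centers, and finite-precision implementations are not addressed.

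## VII. Appendix: Proofs of Lemma 1 and Theorems 1–3

*Proof of Lemma 1.* Let $\mathcal F$ be the space of polynomials of degree at most $\nu$ restricted to $\{v_1,\dots,v_\mu\}$. Its dimension is at most $D(\nu)$. Put $Y=(4B)^\nu$ and $\tau=T_\nu(1+\eta)$. By Fact 3 and the choice of $\nu$,
$$\tau\ge2\mu,\qquad\ln\tau\ge\nu\sqrt\eta-\ln2\ge\nu\sqrt\eta/2.$$
Define positive definite quadratic forms on $\mathcal F$ by
$$Q_i(\psi)=Y^{-2}\sum_{j=1}^\mu\psi(v_j)^2+\sum_{j\le i}\psi(v_j)^2,\qquad0\le i\le\mu.$$
The polynomial $\psi_i(v)=T_\nu((1+\eta)\omega_i^Tv)$ equals $\tau$ at $v_i$. Its modulus is at most $1$ at $v_j$ for $j<i$, and at most $Y$ at every $v_j$. Thus $Q_{i-1}(\psi_i)\le2\mu$. In any fixed basis of $\mathcal F$, the matrix determinant lemma gives
$$\frac{\det Q_i}{\det Q_{i-1}}=1+\max_{\psi\ne0}\frac{\psi(v_i)^2}{Q_{i-1}(\psi)}\ge\frac{\tau^2}{2\mu}\ge\tau.$$
On the other hand, $Q_\mu=(1+Y^2)Q_0$ and $1+Y^2\le(6B)^{2\nu}$. Therefore $\mu\nu\sqrt\eta/2\le2\nu D(\nu)\ln(6B)$, which is the claim. ∎

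*Proof of Theorem 1.* Let $\mathcal Z$ be the span of the stack regressors, and let $r=\dim\mathcal Z\le N$. Let $H_k=\sum zz^T$ and $C_k(\Theta)=\sum\|\Theta^Tz-y\|^2$, where the sums run over the first $k$ chosen samples, with repetitions.

**Step 1: The first gain.** Under this gain, $\Pi$ remains the orthogonal projector onto the complement of the chosen regressors. The gain is therefore used in exactly the first $r$ steps. It satisfies $\kappa^Tz_h=1$, and $\kappa^Tz=0$ for each previously chosen $z$. Hence $W$ interpolates all chosen samples, and $C_r(W(r))=0$.

If the columns of $F$ form the dual basis of the chosen regressors within their span, then $[JF,\kappa]$ is the dual basis after the next step. By (5), $\Gamma=FF^T$ throughout these steps, so $\Gamma(r)=H_r^\dagger$.

Let $\pi_i=\|\Pi z_h\|$ and $\zeta_i=\Pi z_h/\pi_i$ at the $i$th step. The $\zeta_i$ form an orthonormal basis of $\mathcal Z$, and the determinant of $H_r$ on $\mathcal Z$ is $\prod\pi_i^2$. By the choice of $h$, every stack regressor satisfies $|\zeta_i^Tz|\le\pi_i$. Hadamard's inequality then gives
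$$\det\nolimits_{\mathcal Z}H_K\le\prod_{i=1}^r\zeta_i^TH_K\zeta_i\le K^r\det\nolimits_{\mathcal Z}H_r.\tag{16}$$

**Step 2: The second gain.** Let $k\ge r$. Suppose that $\Gamma(k)=H_k^\dagger$ and that $W(k)$ minimizes $C_k$, with minimum $c_k$. Put $s_k=z_h^T\Gamma(k)z_h$. Then
$$C_{k+1}(W(k)+\Delta)=c_k+\operatorname{tr}(\Delta^TH_k\Delta)+\|\Delta^Tz_h+e_h\|^2.$$
Since $z_h\in\mathcal Z$, this expression is minimized by $\Delta=-\kappa e_h^T$. By the Sherman–Morrison formula, (5) gives $\Gamma(k+1)=H_{k+1}^\dagger$. The supposition therefore holds for all $k\ge r$, and
$$c_{k+1}=c_k+\frac{E_{\mathcal M}(W(k))^2}{1+s_k},\qquad\det\nolimits_{\mathcal Z}H_{k+1}=(1+s_k)\det\nolimits_{\mathcal Z}H_k.$$
Using $1/(1+s)\ge1-\ln(1+s)$ and (16),
$$\sum_{k=r}^{K-1}\frac1{1+s_k}\ge K-N(1+\ln K)\ge K\Big(1-\frac{3\delta}4\Big).$$
For the last inequality, put $\xi=4N/\delta\ge4$. The function $(1+\ln K)/K$ is decreasing, and at $K=\xi\ln\xi$ it is at most $3/\xi$.

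Let $\beta=\min E_{\mathcal M}$. Then $c_K\le K\beta^2$, so
$$\min_{r\le k<K}E_{\mathcal M}(W(k))^2\le\frac{\beta^2}{1-3\delta/4}\le(1+\delta)^2\beta^2.$$
This proves (10). The two cases follow.

1. For zero MFAE, (5) gives $W(k)-\Theta^*=\Pi(k)\tilde\Theta(0)$, and the rank condition gives $\Pi(N)=0$. It also implies that $\Theta^*$ is the only matrix with $E_{\mathcal M}=0$.
2. For non-zero MFAE, combine (10), $\beta\le b$ and (3). ∎

*Proof of Theorem 2.* Write $|\omega|_k=\max_{j\le k}|\omega^Ta(j)|$. Proceed by induction on $k$, and assume $|\mathcal M_t|\le P$ for all $t<k$. Every enlarged list up to time $k$ then has at most $P+1$ entries, so
$$\omega^TR_t\omega\le(\Lambda/4)\,|\omega|_k^2,\qquad t\le k.\tag{17}$$

**Step 1: Labels.** At a visit at time $t$, one has $LL^T\preceq R_t$. Thus $L^TR_t^\dagger L$ has rank at most $d$ and eigenvalues in $[0,1]$. Since $B>2^d$, the determinant in (8) lies between $1$ and $(1+B^2)^d<B^{2d+1}$. All levels therefore lie in $\{0,\dots,2d\}$. In particular, every sample is tested on arrival. A label changes only at a test, and then it decreases.

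The determinant in (8) equals
$$\det\big(I+B^2(R_t^\dagger)^{1/2}LL^T(R_t^\dagger)^{1/2}\big),$$
so it does not decrease when columns are added to $L$. Consequently, if $v$ is deleted, every older surviving entry $v'$ satisfies, after its own visit in the same pass,
$$\ell(v')\le\operatorname{lev}(v')\le\operatorname{lev}(v)\le\ell(v)-1.\tag{18}$$

**Step 2: Accuracy.** Fix $\omega$, and suppose that $v$ is deleted at a time $t\le k$. Let $v'$ be a column of $V$ that maximizes $|\omega^Tv'|$, or put $v'=0$ if there is no column. By (9), Fact 1 and (17),
$$|\omega^Tv|\le(1+\eta)|\omega^Tv'|+\frac{\eta}{\sqrt\Lambda}\sqrt{\omega^TR_t\omega}\le|\omega^Tv'|+2\eta|\omega|_k.$$
Start from any sample $a(j)$, $j\le k$, and repeat this replacement until an entry of $\mathcal M_k$ or zero is reached. The labels at the successive deletions lie in $\{1,\dots,2d+1\}$, and they strictly decrease by (18). There are thus at most $2d+1$ replacements. Since $2\eta(2d+1)=\delta/2$,
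$$|\omega|_k\le\max_{v\in\mathcal M_k}|\omega^Tv|+\frac\delta2|\omega|_k.$$
As $(1-\delta/2)^{-1}\le1+\delta$, this proves (11). Taking $\omega=(\Theta\zeta,-\zeta)$ and maximizing over unit vectors $\zeta\in\mathbb R^n$ gives (12).

By (11), $|\omega|_k^2\le4\,\omega^TR_k\omega$. Together with (17), this gives
$$R_t\preceq\Lambda R_k,\qquad t\le k.\tag{19}$$

**Step 3: Every surviving entry is separated from the older ones.** Let $v\in\mathcal M_k$ have label $\ell$, and let $t\le k$ be the last time at which it was tested. Let $L_t=[V_t,v]$ and $L_k=[V_k,v]$ be the matrices formed at its visits at times $t$ and $k$. Deletions are permanent, so the columns of $V_k$ are among those of $V_t$. Define
$$G=I+B^2L_t^TR_t^\dagger L_t,\qquad G'=I+\Lambda^{-1}B^2L_t^TR_k^\dagger L_t.$$
The columns of $L_t$ lie in the range of $R_t$, so (19) and Fact 1 give $G'\preceq G$.

The level of $v$ at time $t$ was $\ell$, hence $\det G<B^{\ell+1}$. Its level at time $k$ is at least $\ell$, because either $t=k$ or $v$ was not tested at time $k$. Since $L_t^TR_k^\dagger L_t$ has rank at most $d$,
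$$\det G'\ge\Lambda^{-d}\det(I+B^2L_t^TR_k^\dagger L_t)\ge\Lambda^{-d}\det(I+B^2L_k^TR_k^\dagger L_k)\ge\Lambda^{-d}B^\ell.$$
Fact 2 now gives $G\preceq B\Lambda^dG'$.

Let $\|c\|_1\le1+\eta$ and $w=v-V_kc$. Padding $c$ with zeros gives $w=L_t\tilde c$, where $\|\tilde c\|^2\le1+(1+\eta)^2\le5$. Condition (9) did not hold at time $t$, so
$$\frac{B^2\eta^2}{\Lambda}<B^2w^TR_t^\dagger w\le\tilde c^TG\tilde c\le B\Lambda^d\big(5+B^2w^TR_k^\dagger w\big).$$
By (6), the left side equals $6B\Lambda^d$. Therefore
$$(v-V_kc)^TR_k^\dagger(v-V_kc)>B^{-2}\qquad\text{whenever }\|c\|_1\le1+\eta.\tag{20}$$

**Step 4: Size of the stack.** List $\mathcal M_k$ as $v_1,\dots,v_\mu$ in order of arrival. One may assume $1\le\mu\le P+1$. For $v=v_i$, let $w$ be a vector $v_i-V_kc$ that minimizes the left side of (20), and put
$$\omega=R_k^\dagger w\big/\sqrt{w^TR_k^\dagger w}.$$
Then $\omega^TR_k\omega=1$, so $|\omega^Tv_j|\le1$ for all $j$. The first-order optimality condition gives $\omega^T(v_i-V_kc)\ge\omega^Tw>1/B$ for every admissible $c$. Hence
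$$\omega^Tv_i>(1+\eta)\max_{j<i}|\omega^Tv_j|+1/B.$$
The vectors $\omega_i=\omega/(\omega^Tv_i)$ thus satisfy the hypotheses of Lemma 1. The integer $\nu$ in (6) is admissible there, because $4\mu\le\Lambda$.

By (7), $\Lambda\ge\nu\ge\eta^{-1/2}$, and also $\Lambda\ge8$. Thus $6B=36\Lambda^{d+1}\eta^{-2}\le\Lambda^{d+7}$. Lemma 1 and (7) give
$$\mu\le4(d+7)\,\eta^{-1/2}\ln\Lambda\cdot D(\nu)\le4(d+7)\nu D(\nu)\le P.$$
This closes the induction.

**Step 5: Grid-type bases.** On each piece in Definition 2, a monomial of degree at most $\nu$ in $(z,y)$ is a linear combination of the functions
$$t_0^{\,j}\prod_{i=1}^nt_i^{\alpha_i}\prod_{i=1}^mu_i^{\beta_i}\prod_{i=1}^ny_i^{\gamma_i},\qquad0\le j,\beta_i,\gamma_i\le\nu,\quad0\le\alpha_i\le\nu(r_i-1).$$
Real functions that are independent over $\mathbb R$ remain independent over $\mathbb C$. Counting these functions over all pieces therefore gives $D(\nu)\le A(\nu+1)^{2n+m+1}$.

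Put $s=2n+m+2$ and $P_0=Ad\,(\sqrt{d/\delta}\ln(Ad/\delta))^s$, and try $P=\lceil CP_0\rceil$ with $C\ge1$. In what follows, $C'$ and $C''$ depend only on $s$. One has $\ln\Lambda\le C'(1+\ln C)\ln(Ad/\delta)$, so the right side of (7) is at most $C''(1+\ln C)^sP_0$. This is at most $CP_0$ when $C$ is large enough in terms of $s$, which proves (13). ∎

*Proof of Theorem 3.* The stack and its copy each contain at most $P$ samples by Theorem 2. As in Step 1 of the proof of Theorem 1, $W^\circ$ fits all past samples exactly for as long as it is reported.

1. For zero MFAE, $W^\circ(k)-\Theta^*=\Pi^\circ(k)\tilde\Theta(0)$. A sample with $\Pi^\circ z=0$ then has zero error, so $W^\circ$ is always reported. The orthogonal projectors $\Pi^\circ(k)$ decrease, and they vanish from time $k^*$ on.
2. Inequality (14) is trivial if $W^\circ$ is reported or $k^-=0$. If $\mathcal M_{k^-}$ is empty, it follows from (12). Otherwise, $\hat\Theta(k)$ is the output of $K$ steps of Method 1 on $\mathcal M_{k^-}$. By (12) and (10),
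$$E_{k^-}(\hat\Theta(k))\le(1+\delta)^2\min E_{\mathcal M_{k^-}}\le(1+3\delta)\min E_{k^-}\le(1+3\delta)b.$$
If $k\ge k_0+2K$, then $k^->k_0$ and $\rho_{k^-}\le\rho_{k_0}$. Inequality (3) then gives (15).

The stated stack size follows from (13). ∎

## References

[1] F. Tatari, C. Panayiotou, and M. Polycarpou, "Nonlinear discrete-time system identification without persistence of excitation: Finite-time concurrent learning methods," arXiv:2112.07765, 2021.

[2] G. Chowdhary and E. Johnson, "Concurrent learning for convergence in adaptive control without persistency of excitation," *Proc. IEEE CDC*, 2010.

[3] G. Chowdhary and E. Johnson, "A singular value maximizing data recording algorithm for concurrent learning," *Proc. ACC*, 2011.

[4] G. C. Goodwin and K. S. Sin, *Adaptive Filtering Prediction and Control*. Prentice-Hall, 1984.

[5] A. Albert and R. W. Sittler, "A method for computing least squares estimators that keep up with the data," *SIAM J. Control*, vol. 3, 1965.

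[6] B. Lai, D. Panagou, and D. S. Bernstein, "Recursive least squares with fading regularization for finite-time convergence without persistent excitation," arXiv:2501.04566, 2025.

[7] M. Milanese and A. Vicino, "Optimal estimation theory for dynamic systems with set membership uncertainty: An overview," *Automatica*, vol. 27, 1991.

[8] J. Li, D. Shi, and L. Shi, "Online coreset selection for learning dynamic systems," arXiv:2506.22804, 2025.

[9] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan, "Approximating extent measures of points," *J. ACM*, vol. 51, 2004.

[10] T. M. Chan, "Faster core-set constructions and data-stream algorithms in fixed dimensions," *Comput. Geom.*, vol. 35, 2006.

[11] H. Zarrabi-Zadeh, "An almost space-optimal streaming algorithm for coresets in fixed dimensions," *Algorithmica*, vol. 60, 2011.

[12] D. P. Woodruff and T. Yasuda, "High-dimensional geometric streaming in polynomial space," *Proc. IEEE FOCS*, 2022.

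[13] Y. Makarychev, N. S. Manoj, and M. Ovsiankin, "Streaming algorithms for ellipsoidal approximation of convex polytopes," *Proc. COLT*, 2022.

[14] T. Bloom, L. Bos, J.-P. Calvi, and N. Levenberg, "Polynomial interpolation and approximation in $\mathbb C^d$," *Ann. Polon. Math.*, vol. 106, 2012.

[15] A. Barvinok, "Thrifty approximations of convex bodies by polytopes," *Int. Math. Res. Not.*, 2014.

[16] R. A. Meyer, C. Musco, C. Musco, D. P. Woodruff, and S. Zhou, "Fast regression for structured inputs," arXiv:2203.07557, 2022.

[17] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," *Theory of Computing*, vol. 16, 2020.

[18] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Machine Learning*, vol. 43, 2001.

[19] Yu. Nesterov, "Rounding of convex sets and efficient gradient methods for linear programming problems," *Optim. Methods Softw.*, vol. 23, 2008.
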